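# Modules and Anti-Modules from Bounded Selection in Sparse Random Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fluctuations give sparse random networks a high modularity, but the resulting modules say nothing about links that were hidden when the modules were found. We prove a converse. Fix a sparse degree sequence (for example bounded, Poisson, or power law with exponent above 2) with $L$ links. Call a *trait* any label-independent quantity that changes by at most one per rewired link. For every constant $B$, the following holds outside a fraction $e^{-BL}$ of the networks with these degrees. If a given trait deviates from its mean by order $L$, then a bipartition learned from part of the links has modularity bounded away from zero, positive or negative, on the remaining links. Hence selection of bounded strength raises a trait by order $L$ if and only if it creates such modules or anti-modules. We also show that, in every label-independent ensemble with these degrees and bounded relative entropy per link, a block model with boundedly many blocks predicts a hidden fraction of the links nearly optimally. In the regular planted partition model, significance, recoverability and reproducibility of modules coincide. The results are asymptotic, and the methods need not be efficient.

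---

Many biological, social and technological networks divide into modules [1], and this is often attributed to selection, for instance under changing goals [2] or wiring costs [3]. Guimerà, Sales-Pardo and Amaral [4] showed that a high modularity is by itself no evidence of such a pressure, because sparse random graphs have it too. They proposed to call modularity significant only when it exceeds this null value. The order of the null value is now known [5,6]. Other criteria have also come into use, notably the stability of a partition under perturbation [7] and its ability to predict withheld links [8,9].

The complementary question has remained open: once fluctuations are discounted, which pressures produce modules? Simulations address one fitness function at a time, and analytical treatments of selection often assume block structure from the start [10]. Rigorous derivations of block structure concern graphs of diverging degree and functionals such as subgraph counts [11,12]. At bounded mean degree, large-deviation theory covers functions of local neighborhoods [13], and the theory of detectability presupposes a planted model [14,15].

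Here we show that, at fixed sparse degrees, *every* pressure of bounded strength produces modules or anti-modules as soon as it has an extensive effect. Nothing is assumed about the fitness except that it ignores node labels and that each link has a bounded influence on it. The reason is that a sparse unlabeled network carrying bounded information per link can store predictions about its missing links only in block form.

&nbsp;

For a set $T$ of links and a set $A$ of nodes, the modularity [1] of the bipartition into $A$ and its complement is

$$\mathcal M(A;T)=2\left[\frac{l_A}{|T|}-\left(\frac{d_A}{2|T|}\right)^2\right].\tag{1}$$

Here $l_A$ counts the links of $T$ inside $A$, and $d_A$ counts the ends of links of $T$ in $A$. We speak of modules when (1) is positive and of anti-modules when it is negative.

Fix $S$ nodes with degrees $k_v\ge1$, and let $H$ be the set of their $N=2L$ stubs (link ends). A *network* $G$ is a perfect matching of $H$, and the null model $\mu$ is the uniform law on networks. We assume throughout that, for a constant $B$,

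$$\frac1N\sum_v k_v\ln k_v\le B.\tag{2}$$

This covers bounded degrees, Poisson degrees of fixed mean, and power laws with exponent above 2. Loops and multiple links are allowed. When $\sum_vk_v^2=O(L)$, forbidding them multiplies null probabilities by at most a constant [16]. All constants below are uniform over degree sequences satisfying (2), and $L$ is taken large in terms of them.

Let $\Gamma$ be the group of permutations of $H$ that map nodes onto nodes. An *ensemble* is a $\Gamma$-invariant law $\nu$ on networks. A *trait* is a $\Gamma$-invariant function $F$ with

$$|F(G)-F(G')|\le|G\setminus G'|.$$

Examples are $L$ times the maximum modularity, the maximum cut, the independence number and, after rescaling, the free energy of a spin system with bounded interactions.

We write $D$ for relative entropy and use the standard inequalities

$$\mathbb E_P\,\xi\le D(P\|Q)+\ln\mathbb E_Q\,e^{\xi},\qquad P(\mathcal A)\le\frac{D(P\|Q)+\ln2}{\ln[1/Q(\mathcal A)]}.\tag{3}$$

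*Random graphs—* Hide $\ell=\lceil tL\rceil$ uniformly chosen links, where $0<t<1$. A *method* is any rule, possibly randomized, that sees the degrees and the remaining links and returns a set $A$ of nodes. Let $\mathcal M_{\rm out}$ be the value of (1) on the hidden links.

Under $\mu$, the hidden links are a uniform matching of the free stubs, independent of $A$ given the visible links. The conditional mean of $\mathcal M_{\rm out}$ is then at most $1/\ell$ in absolute value. Switching the ends of two links changes $l_A$ by at most one, so Azuma's inequality for matchings [17] gives, for every method,

$$\Pr\left(|\mathcal M_{\rm out}|\ge x+1/\ell\right)\le2e^{-x^2\ell/8}.\tag{4}$$

Thus modularity from fluctuations does not carry over to hidden links. We say that a sequence of ensembles has *significant modularity* if, for some fixed $t$ and some sequence of methods, $\mathcal M_{\rm out}$ does not tend to zero in probability. Our main result is that this test detects an anomaly in any trait, outside an exceptional set of arbitrarily small exponential size.

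**Theorem 1.** *Let $B\ge1$, $0<\epsilon<1$ and $0<t\le\epsilon/20$. There is $c>0$ such that the following holds for large $L$. For any list of at most $e^{cL}$ traits, there are a single method and a set $\mathcal E$ of networks with $\mu(\mathcal E)\le e^{-BL}$ such that, whenever $G\notin\mathcal E$ and*

$$|F(G)-\mathbb E_\mu F|\ge\epsilon L$$

*for some $F$ in the list, the method achieves $|\mathcal M_{\rm out}|\ge c$ on $G$ with probability at least $1-\epsilon$.*

The probability is over the hidden links and the randomness of the method. It is easy to turn an anomalous trait into a score that predicts links. The difficulty is that this score could resemble a table of random signs, which no partition detects. We first prove that such scores cannot predict.

*Scores without block structure—* A *score* is a symmetric function on $H^2$. Put $\langle a,b\rangle=N^{-2}\sum_{x,y}a(x,y)b(x,y)$, and let $\|a\|$ and $\|a\|_1$ be the corresponding $L^2$ and $L^1$ norms. The cut norm is

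$$\|a\|_\square=\max_{|\phi|,|\psi|\le1}\langle a,\phi\otimes\psi\rangle .$$

It does not increase under averaging of scores or restriction to a product set.

List the links of $G$ as $e_1,\dots,e_L$, in uniformly random order and orientation, and let $G_j=\{e_1,\dots,e_j\}$. For a score $\gamma$ computed from $G_j$, let $\bar\gamma$ be its average over the missing links $G\setminus G_j$.

**Proposition.** *For all $B,t,\epsilon>0$ there is $\delta>0$ such that the following holds for large $L$. Let $G$ be drawn from an ensemble with $D(\nu\|\mu)\le BL$, and let $j\le(1-t)L$. If $\gamma$ is computed from $G_j$ and independent randomness, with $|\gamma|\le1$ and $\|\gamma\|_\square\le\delta$, then $\mathbb E|\bar\gamma|\le\epsilon$.*

A predictive score must be stable under deletion of links. It therefore stays correlated with itself when the network is resampled repeatedly, until only small fragments of the original remain. These fragments can be permuted in very many ways. Keeping two scores of small cut norm aligned against those permutations takes more information than the ensemble has. Three lemmas make this precise.

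In the lemmas, links carry colors from a palette of size one or two. Let $\hat\mu$ be the uniform law on colored networks, and let $\hat\nu$ be any $\Gamma$-invariant law on them. For a colored network $X$, let $X^-$ retain each link independently with probability $s\in(0,1)$.

Define a Markov chain by drawing $X_0\sim\hat\nu$, and then drawing $X_i$ from $\hat\nu$ conditioned to contain $X_{i-1}^-$. Its transition operator is $Pf=\mathbb E[\,\mathbb E[f\,|\,X^-]\,|\,X]$, a positive semidefinite contraction of $L^2(\hat\nu)$. Let $Z$ consist of the links that survive all of the first $n$ deletions. Given $X_0$, each of its links belongs to $Z$ independently with probability $s^n$.

Let $\mathbb P$ be the law of $(Z,X_0,X_n)$, and let $\mathbb Q$ be that law when $\hat\nu=\hat\mu$. Under a third law $\mathbb U$, the set $Z$ is distributed as under $\mathbb Q$, while $X_0$ and $X_n$ are independent uniform completions of $Z$.

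**Lemma 1.** $D(\mathbb P\|\mathbb U)\le3(n+1)D(\hat\nu\|\hat\mu)+2n\sqrt N(1+\ln N)$.

*Proof.* By the chain rule, the initial state and each step cost at most $D(\hat\nu\|\hat\mu)$. Hence $D(\mathbb P\|\mathbb Q)\le(n+1)D(\hat\nu\|\hat\mu)$.

On the $2z$ stubs not covered by $Z$, the matchings $X_0$ and $X_n$ form $C$ alternating cycles, a common link counting as a cycle. Under $\mathbb Q$, the network $X_0$ is a uniform completion of $Z$. Given $(Z,X_0)$, the colors of $X_n\setminus Z$ are uniform and independent of its links. The law of these links is invariant under the $2^zz!$ permutations of the uncovered stubs that preserve the uncolored $X_0$.

At most $N^C$ of these permutations also preserve a given uncolored $X_n$, because such a permutation is determined by the image of one stub in each cycle. That matching therefore has conditional probability at most $N^C/(2^zz!)\le N^C/(2z-1)!!$. In other words,

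$$d\mathbb Q/d\mathbb U\le N^C.$$

Each of the $C$ cycles was closed at some step $i$. At that step $X_0\cup X_{i-1}^-$ consists of cycles and paths, and under $\mathbb Q$ the ends of the paths are matched uniformly. Match them one pair at a time. When $p$ paths remain, a cycle closes with probability $1/(2p-1)$. For $y\ge1$ this gives

$$\mathbb E_{\mathbb Q}\,y^C\le\prod_{p=1}^{L}\Big(1+\frac{y-1}{2p-1}\Big)^n\le e^{ny(1+\ln N)}.$$

Taking $y=\sqrt N$ and using (3), we get $\mathbb E_{\mathbb P}\,C\ln N\le2D(\mathbb P\|\mathbb Q)+2n\sqrt N(1+\ln N)$. Finally, $D(\mathbb P\|\mathbb U)\le D(\mathbb P\|\mathbb Q)+\mathbb E_{\mathbb P}\,C\ln N$. ∎

The links of $Z$ divide the nodes into connected components, and each component is taken together with all the stubs of its nodes. Let $W$ be the set of stubs in components with at most $m$ stubs. Let $\Gamma_Z\subset\Gamma$ be the group preserving the colored $Z$. The orbit of a stub in $W$ is determined by its *type*, the isomorphism class of its component with that stub marked. The number of types is at most a constant $\omega=\omega(m)$. Write $b^\pi(x,y)=b(\pi x,\pi y)$.

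**Lemma 2.** *For all $m,\kappa\ge1$ and $0<\eta\le1$ there is $\delta>0$ such that the following holds for large $N$ and every $Z$. Let $a,b$ be scores bounded by 1, with $a$ supported on $W^2$ and $\|a\|_\square\le\delta$. For $\pi$ uniform in $\Gamma_Z$,*

$$\Pr\left(\langle a,b^\pi\rangle\ge\eta\right)\le e^{-\kappa N}.$$

*Proof.* We linearize by sampling a few rows, a device used for dense assignment problems [18]. Put $\rho(x,x')=N^{-1}\sum_ya(x,y)a(x',y)$. For each $x$, the average of $|\rho(x,x')|$ over $x'$ is at most $\delta$, as one sees by taking $\phi=\operatorname{sign}\rho(x,\cdot)$ and $\psi=a(x,\cdot)$.

Let $h=\lceil1/\delta\rceil$. For stubs $x_1,\dots,x_h$ and $x_1',\dots,x_h'$, define

$$\Phi(y,y')=\frac1h\sum_{i}a(x_i,y)\,b(x_i',y'),\qquad\text{so that}\qquad\|\Phi\|^2\le\frac1{h^2}\sum_{i,i'}|\rho(x_i,x_{i'})|.$$

Suppose that $\langle a,b^\pi\rangle\ge\eta$. Choose the $x_i$ independently and uniformly, and set $x_i'=\pi x_i$. The quantity $N^{-1}\sum_y\Phi(y,\pi y)$ is at most 1 and has mean at least $\eta$, while $\|\Phi\|^2$ has mean at most $2\delta$. By Markov's inequality, some choice satisfies

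$$\frac1N\sum_y\Phi(y,\pi y)\ge\frac\eta2,\qquad\|\Phi\|^2\le\frac{8\delta}\eta.\tag{5}$$

Now fix one of the at most $N^{2h}$ functions $\Phi$ obeying the second inequality. We bound the probability of the first. The sets $\mathcal D_y=\{y':\Phi(y,y')\ge\eta/4\}$ have average size at most $\alpha^2N$, where $\alpha^2=128\delta/\eta^3$, and they are empty for $y\notin W$. The first inequality in (5) forces $\pi y\in\mathcal D_y$ for at least $\eta N/4$ stubs.

Put $\zeta=\eta/(16\omega)$, and take $\delta$ so small that $\alpha\le\eta/16$. Discard the stubs whose orbit is smaller than $\zeta N$ and those with $|\mathcal D_y|>\alpha N$. At least $\eta N/8$ remain. Among them we can choose $p=\lfloor\zeta N/(2m)\rfloor$ in distinct components.

For a fixed choice of $p$ such stubs, reveal $\pi$ on their components in turn. Each image $\pi y$ is uniform on the unused part of the orbit of $y$, which has at least $\zeta N/2$ elements. The probability in the lemma is therefore at most

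$$N^{2h}\,2^N\,(2\alpha/\zeta)^p.$$

Since $\zeta$ does not depend on $\delta$, this is below $e^{-\kappa N}$ for small $\delta$ and large $N$. ∎

A rule is *equivariant* if it commutes with the action of $\Gamma$.

**Lemma 3.** *For all $B>0$ and $\epsilon,s\in(0,1)$ there is $\delta>0$ such that the following holds for large $L$. Suppose that $D(\hat\nu\|\hat\mu)\le BL$. Let $\gamma$ assign scores equivariantly to colored partial matchings, with $|\gamma|\le1$ and $\|\gamma\|_\square\le\delta$. Then $g(X)=\mathbb E[\gamma(X^-)\,|\,X]$ satisfies $\mathbb E_{\hat\nu}\|g\|^2\le\epsilon$.*

*Proof.* Suppose that $\mathbb E\|g\|^2>\epsilon$. Put $\lambda=\epsilon^2/4$ and choose an integer $R$ with $s^R\le\lambda/2$. Call a stub *tame* in $X$ if the nodes within distance $R$ of its node carry at most $m$ stubs in total.

We can choose $m=m(B,R,\epsilon)$ so that, in every network, at most $\epsilon N/4$ stubs are not tame. Indeed, by (2), the nodes of degree above $K$ carry a fraction at most $B/\ln K$ of the stubs. Adding to a set of stubs of density $u$ all stubs on the same nodes thus gives density at most $\inf_{K>1}(Ku+B/\ln K)$, which tends to zero with $u$. Passing to partners preserves density. By iteration, the stubs within distance $R$ of a node of degree above $K$ have density tending to zero as $K\to\infty$. All other stubs are tame for $m=(R+1)K^{R+1}$.

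Let $f(X)$ be the restriction of $g(X)$ to pairs of tame stubs. Then

$$\frac\epsilon2\le\mathbb E\|f\|^2=\mathbb E\langle f(X),\gamma(X^-)\rangle\le\Big(\mathbb E\big\|\mathbb E[f\,|\,X^-]\big\|^2\Big)^{1/2}.$$

Hence $\mathbb E\langle f,Pf\rangle\ge\lambda$. The spectral measure of $P$ associated with $f$ lives on $[0,1]$ and has mass at most 1. Hölder's inequality, used as in the theory of chaos [19], gives

$$\mathbb E\langle f(X_0),f(X_n)\rangle\ge\lambda^n.$$

If a stub is tame in $X_0$ but lies outside $W$, then one of at most $m^R$ paths of length $R$ from its node survives in $Z$. Given $X_0$, this has probability at most $m^Rs^{nR}\le m^R(\lambda/2)^n$. Choose $n$ with $m^R2^{-n}\le1/4$, and let $a$ be the restriction of $f(X_0)$ to $W^2$. Then

$$\mathbb E_{\mathbb P}\langle a,f(X_n)\rangle\ge\lambda^n/2.\tag{6}$$

So far we have not used the cut norm, and $m,n$ do not depend on $\delta$.

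By (6), the event $\langle a,f(X_n)\rangle\ge\eta$ with $\eta=\lambda^n/4$ has $\mathbb P$-probability at least $\eta$. Under $\mathbb U$, given $(Z,X_0)$, the law of $X_n$ is invariant under $\Gamma_Z$. Moreover $f$ is equivariant and $\|a\|_\square\le\delta$. Lemma 2 therefore bounds the $\mathbb U$-probability of the event by $e^{-\kappa N}$, with $\kappa$ as large as we wish when $\delta$ is small. Lemma 1 and (3) now give

$$\eta\le\frac{3(n+1)B}{2\kappa}+o(1),$$

which is false for large $\kappa$. ∎

We need one more estimate. Let $w_i(x,y)=N^2\Pr(e_L=(x,y)\,|\,G_i)$ be the conditional density of a missing link, and put $J_i=\mathbb E\langle w_i,\ln w_i\rangle$. These numbers are nonnegative and nondecreasing in $i$. By exchangeability, $2\ln N-J_i$ is the entropy of $e_{i+1}$ given $e_1,\dots,e_i$. The whole list has entropy $\ln N!-D(\nu\|\mu)$, so

$$\sum_{i<L}J_i=D(\nu\|\mu)+\ln(N^N/N!)\le(B+2)L.$$

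Since $w\ln w\ge-1$, it follows that for $K>1$,

$$\mathbb E\,\|w_i\mathbf 1_{w_i>K}\|_1\le\frac1{\ln K}\left[1+\frac{(B+2)L}{L-i}\right].\tag{7}$$

*Proof of the Proposition.* By exchangeability,

$$\mathbb E\bar\gamma^2\le|\mathbb E\,\gamma(e_{j+1})\gamma(e_L)|+\frac1{L-j}.$$

The score $\gamma(e_{j+1})\gamma$ is computed from $j+1$ links and obeys the same bounds as $\gamma$. Average it over the order of those links and the auxiliary randomness, and then over $\Gamma$. Since $\nu$ is invariant, its expected value at $e_L$ is unchanged. After halving $t$, it thus suffices to make $|\mathbb E\gamma(e_L)|$ arbitrarily small for a deterministic equivariant $\gamma=\gamma(G_j)$.

Let $i=\lfloor(1-t/2)L\rfloor$, and let $g$ be the average of $\gamma$ over the $j$-element subsets of $G_i$. Then

$$|\mathbb E\gamma(e_L)|=|\mathbb E\langle g,w_i\rangle|\le K\,\mathbb E\|g\|+\mathbb E\|w_i\mathbf 1_{w_i>K}\|_1.$$

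Fix $K$ so that the last term is small, using (7). It remains to make $\mathbb E\|g\|^2$ small.

Color $G_i$ red and complete it by a uniform blue matching, obtaining $X\sim\hat\nu$. Applied to $\mu$, this construction gives $\hat\mu$ conditioned on the number of red links. Hence $D(\hat\nu\|\hat\mu)\le(B+\ln2)L$.

With $s=1-t/4$, at least $j$ red links survive in $X^-$ with probability $1-o(1)$. Let $\tilde\gamma(X^-)$ be the average of $\gamma$ over the $j$-element subsets of the surviving red links, and zero if there is no such subset. Then $\mathbb E[\tilde\gamma\,|\,X]=(1-o(1))g$, and Lemma 3 completes the proof. ∎

*Atypical networks—* Let $a$ be a score supported on the free stubs of $G_j$, and let $\mathcal P$ be a partition of the nodes into blocks. Define $a^{\mathcal P}$ by averaging $a$ over the pairs of free stubs in each pair of blocks.

We use the weak regularity lemma [20] in the following form. Suppose that $|a|\le1$ and that, for free stubs on distinct nodes, $a$ depends only on the nodes. Then some partition into at most $q(\delta)$ blocks satisfies

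$$\|a-a^{\mathcal P}\|_\square\le\delta.\tag{8}$$

Here nodes are weighted by their numbers of free stubs. Pairs of stubs on a common node are negligible, since (2) implies $\max_vk_v=o(N)$.

*Proof of Theorem 1.* Take $\delta$ from the Proposition with parameters $B+1$, $t$ and $\epsilon^2/32$, and put $q=q(\delta)$. Consider first a single trait $F$. For distinct free stubs $x,y$, set

$$\Delta^j(x,y)=\mathbb E_\mu[F\,|\,G_j\cup\{xy\}]-\mathbb E_\mu[F\,|\,G_j],$$

and set $\Delta^j=0$ elsewhere. The entries of $\Delta^j$ sum to zero. One switch turns a uniform completion of $G_j$ into a uniform completion of $G_j\cup\{xy\}$, so $|\Delta^j|\le2$. For every $G$ and every order of its links,

$$F(G)-\mathbb E_\mu F=\sum_{j<L}\Delta^j(e_{j+1}).\tag{9}$$

Choose $\mathcal P_j$ uniformly among the partitions into at most $q$ blocks that satisfy (8) for $\Delta^j/4$. Write $\Delta^j=b^j+4\gamma^j$, where $b^j$ is the block average. Then $|\gamma^j|\le1$ and $\|\gamma^j\|_\square\le\delta$. With $j_0=L-2\ell$, define

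$$\mathcal E_F=\Big\{G:\ \mathbb E\Big[\sum_{j\le j_0}|\bar\gamma^j|\ \Big|\ G\Big]>\frac{\epsilon^2L}{32}\Big\}.$$

This set is $\Gamma$-invariant. If $\mu(\mathcal E_F)>e^{-(B+1)L}$, the ensemble $\mu(\cdot\,|\,\mathcal E_F)$ would contradict the Proposition. Hence the union $\mathcal E$ of these sets over at most $e^L$ traits has $\mu(\mathcal E)\le e^{-BL}$.

Fix $G\notin\mathcal E$ for which (9) is at least $\epsilon L$ in absolute value. We modify the sum in three steps, each changing it by at most $\epsilon L/4$.

1. Replace $\Delta^j(e_{j+1})$ by its conditional mean $\bar\Delta^j$. By Azuma's inequality, this succeeds with probability $1-o(1)$.
2. Drop the terms with $j>j_0$. They total at most $4\ell$.
3. Replace $\bar\Delta^j$ by $\bar b^j$. By Markov's inequality, this succeeds with probability at least $1-\epsilon/2$.

When all three succeed, $|\bar b^j|\ge\epsilon/4$ for some $j\le j_0$.

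For this $j$, let $m_{uv}$ be the fraction of oriented missing links that go from block $u$ to block $v$. Let $m_u=\sum_vm_{uv}$, which is the fraction of free stubs in $u$. Since the entries of $\Delta^j$ sum to zero,

$$\bar b^j=\sum_{u,v}b^j_{uv}\,(m_{uv}-m_um_v).$$

So $|m_{uv}-m_um_v|\ge\epsilon/(8q^2)$ for some $u,v$. On the missing links we have $\mathcal M(u)=2(m_{uu}-m_u^2)$ and, for $u\ne v$,

$$\mathcal M(u\cup v)-\mathcal M(u)-\mathcal M(v)=4(m_{uv}-m_um_v).$$

Hence some union $A$ of at most two blocks satisfies $|\mathcal M(A;G\setminus G_j)|\ge2c_0$, where $c_0=\epsilon/(12q^2)$.

The method orders its $L-\ell$ visible links at random. As candidates it takes all unions of at most two blocks of $\mathcal P_j$, for all $j\le j_0$ and all listed traits. It returns the candidate with the largest $|\mathcal M|$ on the last $\ell$ visible links.

Given $G_j$ and $\mathcal P_j$, these last links and the hidden links are each a uniform $\ell$-element sample of $G\setminus G_j$. By Hoeffding's inequality [21], a candidate's modularity on both samples is within $c_0/3$ of its modularity on $G\setminus G_j$, except with probability $e^{-c_1L}$, where $c_1=c_1(c_0,t)>0$. Put $c=\min(c_0,c_1/2)$. There are at most $q^2Le^{cL}$ candidates, so with probability $1-o(1)$ this holds for all of them. The returned set then has $|\mathcal M_{\rm out}|\ge c_0$. ∎

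When $F$ is $L$ times the maximum modularity, Theorem 1 supports the comparison proposed in [4]. Outside $\mathcal E$, a fixed excess over the null value implies a bipartition that predicts hidden links.

*Networks under selection—* Degree-preserving rewiring, accepted by the Metropolis rule with a trait $F$ as fitness and a fixed strength $\beta>0$, has the stationary law

$$\nu(G)\propto e^{\beta F(G)}.\tag{10}$$

Since $\nu\le e^{\beta L}\mu$, the exceptional set of Theorem 1 is exponentially unlikely under $\nu$ once $B>\beta$.

**Theorem 2.** *Let $L\to\infty$, with (2) holding for a fixed $B$.*

*(a) Ensembles with $D(\nu\|\mu)\le BL$ and no significant modularity can be coupled to $\mu$ so that the two networks differ in $o(L)$ links on average.*

*(b) For the ensembles (10), the following are equivalent: there is no significant modularity; $\mathbb E_\nu F-\mathbb E_\mu F=o(L)$; and $D(\nu\|\mu)=o(L)$.*

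*Proof.* (a) Suppose that no such coupling exists. By Kantorovich–Rubinstein duality, along a subsequence there are 1-Lipschitz functions with $\mathbb E_\nu F-\mathbb E_\mu F\ge2\epsilon L$ for a fixed $\epsilon>0$. Averaging over $\Gamma$ makes them traits. As $|F-\mathbb E_\mu F|\le L$, we have $\nu(F-\mathbb E_\mu F\ge\epsilon L)\ge\epsilon$.

Apply Theorem 1 with $4(B+1)/\epsilon$ in place of $B$. By (3), $\nu(\mathcal E)\le\epsilon/2$. Thus $|\mathcal M_{\rm out}|\ge c$ with probability at least $\epsilon(1-\epsilon)/2$, a contradiction.

(b) Jensen's inequality gives

$$D(\nu\|\mu)=\beta\,\mathbb E_\nu F-\ln\mathbb E_\mu e^{\beta F}\le\beta(\mathbb E_\nu F-\mathbb E_\mu F)\le\beta L.$$

So the first statement implies the second by (a), and the second implies the third. The third implies the first by (3) and (4). ∎

*Missing links—* Block models are widely used to predict missing links [8]. For ensembles with bounded information per link, they lose almost nothing.

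**Theorem 3.** *For all $B,\epsilon>0$ and $t\in(0,1)$ there is $q$ such that the following holds for large $L$. Let $\nu$ be any ensemble with $D(\nu\|\mu)\le BL$, and hide $\lceil tL\rceil$ links. From the visible links one can choose a partition into at most $q$ blocks, and a law on pairs of blocks, with this property. Drawing a pair of blocks, and then a uniform free stub in each, reproduces the exact conditional law of a random hidden link to within expected total variation $\epsilon$.*

*Proof.* Let $w=w_{L-\ell}$ and $w'=\min(w,K)$. By (7), we can fix $K$ so that $\mathbb E\|w-w'\|_1\le\epsilon/2$. Choose $\mathcal P$ by (8) for $w'/K$, and put $\gamma=(w'-w'^{\mathcal P})/K$. Wherever $w>w'$, we have $w'=K$ and hence $\gamma\ge0$. Therefore

$$\mathbb E\bar\gamma=\mathbb E\langle\gamma,w\rangle\ge\mathbb E\langle\gamma,w'\rangle=K^{-1}\,\mathbb E\|w'-w'^{\mathcal P}\|^2.$$

By the Proposition, the left side is at most $\epsilon^2/K$ when $\delta$ is small. Consequently

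$$\mathbb E\|w-w^{\mathcal P}\|_1\le2\,\mathbb E\|w-w'\|_1+\mathbb E\|w'-w'^{\mathcal P}\|\le2\epsilon.$$

The density $w^{\mathcal P}$ has the required form. ∎

*Imposed modules—* Reference [4] observed that a random graph can match the modularity of a graph with imposed modules. We now determine when imposed modules are significant, in the regular version of that model.

Fix a degree $d\ge3$, a number $r\ge2$, and a positive ratio $\theta\ne1$. Draw a partition into equal modules $V_1,\dots,V_r$, together with a $d$-regular network, with probability proportional to $\theta^{l}$, where $l$ is the number of within-module links. The overlap of two sets of nodes is

$$O(A,A')=\frac{|A\cap A'|}S-\frac{|A||A'|}{S^2}.$$

Call the ensembles *recoverable* if, for some fixed $t$ and some methods, $\max_u|O(A,V_u)|$ does not tend to zero in probability. Call them *reproducible* if the same holds for $|O(A,A')|$, where $A,A'$ come from two independent runs of an equivariant method on the same network, with independently hidden links.

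**Theorem 4.** *In this model, recoverability, reproducibility and significant modularity are equivalent.*

The relation between recovery and extensive relative entropy is known for block models [15]. Instability of the kind used below was proved in [22] for the Gibbs measures of diluted spin glasses with symmetric couplings. Here it is needed for arbitrary equivariant methods.

*Proof. Recoverable implies reproducible.* Apply a random element of $\Gamma$ before the method and undo it afterwards. This makes the method equivariant and leaves the law of the overlaps unchanged. Regard $\phi_A=\mathbf 1_A-|A|/S$ as a function of stubs, and put $g=\mathbb E[\phi_A\otimes\phi_A\,|\,G]$. Then

$$\mathbb E\,O(A,A')^2=\mathbb E\|g\|^2,\qquad\mathbb E\,O(A,V_u)^2=\mathbb E\langle g,\phi_{V_u}\otimes\phi_{V_u}\rangle\le\mathbb E\|g\|.$$

*Reproducible implies significant.* The law of $G$ has the form (10), with $\beta=|\ln\theta|$ and $\beta F$ the logarithm of the sum of $\theta^l$ over partitions. If there is no significant modularity, Theorem 2 gives $D(\nu\|\mu)=o(L)$.

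Suppose nevertheless that $\mathbb E\|g\|^2$ is bounded below along a subsequence. As in the proof of the Proposition, $g$ equals $\mathbb E[\tilde\gamma(G^-)\,|\,G]$ up to a factor $1-o(1)$, now with $s=1-t/2$ and one color. All stubs are tame for large $m$. So (6) shows that $Y=\langle a,g(X_n)\rangle$ has $\mathbb P$-mean bounded below by a positive constant, where $a$ is the restriction of $g(X_0)$ to $W^2$.

Let $\Psi$ be the average of $\langle a,g(X_n)^\pi\rangle$ over $\pi\in\Gamma_Z$. Reveal $\pi$ on one component of $W$ at a time. Two outcomes of a step are related by a permutation moving at most $2m$ stubs, which changes the inner product by at most $8m/N$. Azuma's inequality gives

$$\mathbb U(|Y-\Psi|\ge\eta)\le2e^{-\eta^2N/(128m^2)}.$$

By Lemma 1, $D(\mathbb P\|\mathbb U)=o(N)$. Thus $Y-\Psi\to0$ under $\mathbb P$.

For $x,y$ in distinct components, the law of $(\pi x,\pi y)$ is within total variation $m/|\text{orbit of }y|$ of independent uniform choices in the two orbits. Hence

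$$|\Psi|\le\sum_{\tau,\tau'}\big|\langle g(X_0),\mathbf 1_\tau\otimes\mathbf 1_{\tau'}\rangle\big|+O(1/N),$$

where $\mathbf 1_\tau$ indicates the stubs of type $\tau$.

Given $X_0$, whether a stub has type $\tau'$ depends only on the deletions within distance $m+1$. This event has the same probability for all stubs whose neighborhood of that radius is a tree. The number of other stubs has mean $O(1)$ under $\mu$ and changes by $O(1)$ per switch. By Azuma's inequality and (3), it is $o(N)$ in probability under $\nu$.

The rows of $g$ sum to zero. So, for each $x$, the average of $g(x,y)\mathbf 1_{\tau'}(y)$ over $y$ has conditional mean $o(1)$ and conditional variance $O(1/N)$. Therefore $\Psi\to0$, and hence $Y\to0$, a contradiction.

*Significant implies recoverable.* Suppose the modules are not recoverable, and let $A$ be the output of any method. For each $1\le i\le d$, the nodes of $A$ with at least $i$ free stubs are themselves the output of a method. They are therefore divided equally among the modules, up to $o(S)$ in probability. The same holds when $A$ is the set of all nodes. Summing over $i$, we find that $A$ contains a fraction $\alpha+o(1)$ of the free stubs of every module, where $\alpha=d_A/(2\ell)$.

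Given the modules, the visible links and $A$, the law of the hidden links is invariant under permutations of free stubs within modules. After a uniform such permutation, the four ends of any two hidden links fall in $A$ asymptotically independently, each with probability $\alpha+o(1)$. Chebyshev's inequality gives $l_A/\ell=\alpha^2+o(1)$, that is, $\mathcal M_{\rm out}\to0$. ∎

*Conclusions—* Modularity on hidden links separates fluctuations from selection. Fluctuations do not produce it. At fixed sparse degrees, selection of bounded strength produces it exactly when the fitness rises extensively, whatever the trait being selected. Significant modularity is therefore evidence of a departure from the null model, but it need not mean that modularity itself was favored.

The theorems do not control the sign of the modularity, their constants are far from practical, and their methods may take exponential time. They also leave out structures that cost unbounded information per link. The lattices of [4] with degree at least 3 are of this kind, since all relabelings of one such network together have null probability $e^{-\Theta(L\ln L)}$. It remains open to determine which traits lead to modules and which to anti-modules.

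---

[1] M. E. J. Newman and M. Girvan, Phys. Rev. E **69**, 026113 (2004).

[2] N. Kashtan and U. Alon, Proc. Natl. Acad. Sci. USA **102**, 13773 (2005).

[3] J. Clune, J.-B. Mouret, and H. Lipson, Proc. R. Soc. B **280**, 20122863 (2013).

[4] R. Guimerà, M. Sales-Pardo, and L. A. N. Amaral, Phys. Rev. E **70**, 025101(R) (2004).

[5] J. Reichardt and S. Bornholdt, Physica D **224**, 20 (2006).

[6] C. McDiarmid and F. Skerman, Random Struct. Algorithms **57**, 211 (2020); see also their survey, arXiv:2509.22066.

[7] B. Karrer, E. Levina, and M. E. J. Newman, Phys. Rev. E **77**, 046119 (2008).

[8] R. Guimerà and M. Sales-Pardo, Proc. Natl. Acad. Sci. USA **106**, 22073 (2009).

[9] T. Li, E. Levina, and J. Zhu, Biometrika **107**, 257 (2020).

[10] T. P. Peixoto and S. Bornholdt, Phys. Rev. Lett. **109**, 118703 (2012); S. Morel-Balbi and T. P. Peixoto, Phys. Rev. E **102**, 032306 (2020).

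[11] S. Chatterjee and S. R. S. Varadhan, Eur. J. Combin. **32**, 1000 (2011); S. Chatterjee and P. Diaconis, Ann. Statist. **41**, 2428 (2013).

[12] R. Eldan and R. Gross, Ann. Appl. Probab. **28**, 3698 (2018).

[13] C. Bordenave and P. Caputo, Probab. Theory Relat. Fields **163**, 149 (2015).

[14] A. Decelle, F. Krzakala, C. Moore, and L. Zdeborová, Phys. Rev. E **84**, 066106 (2011).

[15] A. Coja-Oghlan, F. Krzakala, W. Perkins, and L. Zdeborová, Adv. Math. **333**, 694 (2018).

[16] S. Janson, Combin. Probab. Comput. **18**, 205 (2009).

[17] N. C. Wormald, in *Surveys in Combinatorics, 1999* (Cambridge University Press, 1999), p. 239.

[18] S. Arora, A. Frieze, and H. Kaplan, Math. Program. **92**, 1 (2002).

[19] S. Chatterjee, *Superconcentration and Related Topics* (Springer, 2014).

[20] A. Frieze and R. Kannan, Combinatorica **19**, 175 (1999).

[21] W. Hoeffding, J. Am. Stat. Assoc. **58**, 13 (1963).

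[22] W.-K. Chen, H. Kim, and A. Sen, arXiv:2404.09409.
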